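# The largest eigenvalue of the regularized normalized Laplacian for random geometric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest eigenvalue of the regularized normalized Laplacian of a Euclidean random geometric graph (RGG) on the torus of fixed dimension $d\ge2$. The average degree satisfies $\log n\ll a_n\ll n^{3/(d+3)}$, and the regularization is arbitrary. We find the leading term of the relative excess of this eigenvalue over the value predicted by an infinitely fine grid. For large degrees, the excess is an explicit multiple of $a_n^{-2/3}$. For $d\ge3$, this law ends at a sharp threshold $a_n\asymp\log^3n$, below which the excess has order $\log n/a_n$. The threshold is determined by the best constant in a weighted Stein–Tomas restriction inequality. For $d=2$, the change occurs at order $\log^6n$, below which the excess has order $(\log n/a_n)^{4/5}$. The same results hold for the least adjacency eigenvalue, for which we obtain all constants in closed form when $d=3$.

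## I. Introduction

The largest eigenvalue of the normalized Laplacian measures how close a network comes to having a bipartite component. It also governs the most persistent oscillating mode of the random walk.

An RGG has $n$ independent uniform nodes on the unit torus $\mathbb T^d$, and two distinct nodes are adjacent when their Euclidean distance is at most $r_n$. Its average degree parameter is $a_n=\theta^{(d)}nr_n^d$, where $\theta^{(d)}$ is the volume of the unit ball. Let $A$ be the adjacency matrix, $D$ the degree matrix and $J$ the all-ones matrix. For $\alpha\ge0$, the regularized normalized Laplacian is
$$\hat{\mathcal L}=I-(D+\alpha I)^{-1/2}\Big(A+\frac\alpha nJ\Big)(D+\alpha I)^{-1/2}.$$

In [1], Hamidouche, Cottatellucci and Avrachenkov, extending work of Rai [2], compare the limiting eigenvalue distribution of $\hat{\mathcal L}$ with that of a graph whose nodes lie on a grid. In the connectivity regime, both are the Dirac measure at one. However, this says nothing about the ends of the spectrum. For fixed radius, individual eigenvalues converge to those of an integral operator [3], [4]. For shrinking radius, there are precise results on the lower end of the spectrum [5], [6] and on linear statistics [7]. Here we ask how far the *largest* eigenvalue lies from the prediction of the grid. We know of no earlier result that identifies even the order of this difference.

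For an infinitely fine grid, the top of the spectrum is attained on a whole sphere of frequencies. We show that two effects then compete. Typical density fluctuations couple these frequencies and move the edge by order $a_n^{-2/3}$. Rare fluctuations can move it further, and the most efficient ones solve a Fourier restriction problem. We obtain one formula covering both effects and the transition between them.

A transition of this kind occurs in Erdős–Rényi graphs at degree of order $\log n$ [8], [9]. Self-consistent edge shifts and optimal fluctuations were studied non-rigorously in [10] for electrons whose energy is minimal on a circle. For deterministic weak potentials, the reduction to an operator on the sphere appears in [11], [12]. Our proof relies on sharp matrix concentration [23]–[26]. It also borrows the idea of covering gradients from [13], a compactness scheme from [14], and an identity from [15].

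## II. Spectral Analysis

Put $\rho=nr_n^d$ and $\beta=a_n/(a_n+\alpha)$. Let $K$ be convolution with $k=\mathbf 1_{\{|x|\le1\}}/\theta^{(d)}$. The radial Fourier transform of $k$ solves
$$\hat k''+\frac{d+1}{s}\hat k'+\hat k=0,\qquad \hat k(0)=1.$$
Its first positive critical point $q$ is the first positive zero of the Bessel function $J_{d/2+1}$. Since $\hat k^2+\hat k'^2$ is strictly decreasing, $\hat k$ attains its minimum $-\kappa<0$ only at $q$, and $\hat k''(q)=\kappa$. Hence
$$\varepsilon(\xi):=1+\hat k(\xi)/\kappa=\tfrac12(|\xi|-q)^2+O\big(\big||\xi|-q\big|^3\big),$$
and $\varepsilon$ is bounded away from zero outside $\mathcal A=\{\xi:\big||\xi|-q\big|\le1\}$. We use the same letter for a Fourier multiplier and its symbol.

If the nodes are replaced by the uniform measure, the symbol of $\hat{\mathcal L}$ on nonconstant modes is $1-\beta\hat k$, whose maximum is $1+\beta\kappa$. We therefore define the excess $\Delta_n$ by
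$$\lambda_{\max}(\hat{\mathcal L})=1+\beta\kappa(1+\Delta_n).$$

Let $\sigma$ be the uniform probability measure on the unit sphere, and set
$$c_d=\frac{\sqrt2\,\pi\, d\,\theta^{(d)}q^{d-1}}{(2\pi)^d},\qquad W_\beta=\int\big(1-\beta\hat k(q\omega-qe_1)\big)^2d\sigma(\omega),$$
$$\Gamma_\beta(s)=\sup_u\big\{s\|(I-\beta K)u^2\|_2-\langle u,\varepsilon u\rangle\big\}.$$
The supremum is over real unit vectors $u\in L^2(\mathbb R^d)$ with frequencies in $\mathcal A$.

**Theorem 1.** *Let $d\ge2$, $a_n/\log n\to\infty$ and $a_n=o(n^{3/(d+3)})$. Let $\alpha=\alpha_n\ge0$ be arbitrary. Put*
$$y_0=\Big(\frac{c_dW_\beta}{2\rho}\Big)^{1/3},\qquad y_1=\Gamma_\beta\Big(\sqrt{2\log n/\rho}\Big)^{1/2},\qquad y=\max(y_0,y_1).$$
*Then, in probability,*
$$\frac{\Delta_n}{y^2+2y_0^3/y}\to1.$$
*The same holds with $\beta=0$ when $\Delta_n$ is defined by $\lambda_{\min}(A)=-a_n\kappa(1+\Delta_n)$.*

To evaluate $y_1$, let $\mathcal Eg(x)=\int g(\omega)e^{iq\omega\cdot x}d\sigma(\omega)$. For $d\ge3$, define
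$$S_\beta=\sup\big\{\|(I-\beta K)(\mathcal Eg)^2\|_2:\ \|g\|_{L^2(\sigma)}=1,\ \mathcal Eg\text{ real}\big\}.$$
Splitting into real and imaginary parts shows that $S_0^{1/2}$ is the best constant in the Stein–Tomas inequality $\|\mathcal Eg\|_4\le C\|g\|_2$.

**Theorem 2.** *As $s\to0$, uniformly in $\beta\in[0,1]$,*
$$\Gamma_\beta(s)\asymp s^{8/5}\quad(d=2),\qquad \Gamma_\beta(s)=(1+o(1))(c_dS_\beta s)^2\quad(d\ge3).$$

*Proof.* See Appendix B. ∎

Substituting Theorem 2 into Theorem 1 locates the transition.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $\beta$ converges, and evaluate $S_\beta$ and $W_\beta$ at its limit. Let $d\ge3$, $\rho/\log^3n\to\gamma\in[0,\infty]$ and $\gamma_*=32c_d^4S_\beta^6/W_\beta^2$. Then, in probability,*
$$\Delta_n\sim\begin{cases}3y_0^2,&\gamma\ge\gamma_*,\\[2pt] \big[(\gamma_*/\gamma)^{1/3}+2(\gamma/\gamma_*)^{1/6}\big]y_0^2,&0<\gamma<\gamma_*,\\[2pt] 2c_d^2S_\beta^2\,\log n/\rho,&\gamma=0.\end{cases}$$
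*For $d=2$, there is a constant $C$ such that $\Delta_n\sim3y_0^2$ if $\rho\ge C\log^6n$, and $\Delta_n\asymp(\log n/\rho)^{4/5}$ otherwise.*

We now state five lemmas and deduce Theorem 1. The constants $c,C$ do not depend on $n$ or $\beta$.

Let $p=5/2$ if $d=2$ and $p=2$ if $d\ge3$. Set
$$\delta=\max\{\rho^{-1/3},(\log n/\rho)^{1/p}\},\qquad N=\rho\delta^p,\qquad s_n=\sqrt{2\log n/\rho}.$$
Then $\delta\to0$, $N\ge\max(\log n,\rho^{1/6})$, and $y\asymp\delta$ by Theorem 2. An event is *negligible* if its probability is $O(e^{-2N})$. The function
$$F(e)=\min\{t^2+2y_0^3/t:\ t>0,\ t^2\ge e\}$$
is nondecreasing and 1-Lipschitz. With $E_n=F(y_1^2)\asymp\delta^2$, Theorem 1 asserts that $\Delta_n=E_n+o_{\mathbb P}(\delta^2)$.

Dilate space by $1/r_n$, so that the radius is one and the node density is $\rho$. The upper bound on $a_n$ gives $\delta/r_n\to\infty$. We can therefore choose integers $\ell$ with
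$$\ell\delta\to\infty,\qquad \ell r_n\to0,\qquad \ell\le\delta^{-2}.$$
Let $\mathbb T_\ell$ be the torus of side $\ell$, and write $\|u\|_{(t)}^2=t^{-1}\langle u,(t^2+\varepsilon)u\rangle$.

**Lemma 1.** *Consider functions with frequencies in $\mathcal A$, either on $\mathbb R^d$ with $0<t\le1$, or on $\mathbb T_\ell$ with $1/\ell\le t\le1$. Then*
$$\|u\|_\nu\le C\|u\|_{(t)}\quad\Big(\tfrac{2(d+1)}{d-1}\le\nu\le\infty\Big),\qquad \|u\|_4^2\le Ct^{1-p/2}\|u\|_{(t)}^2.\tag{1}$$
*Suppose that the frequency directions of $u_1$ and $u_2$ lie in a fixed compact subset of an open hemisphere and are separated by $\tau\le1$, with $\tau\ell\to\infty$ on the torus. Then*
$$\|u_1u_2\|_{\nu_0}\le C\tau^{-C}\|u_1\|_{(t)}\|u_2\|_{(t)},\tag{2}$$
*where $\nu_0=2$ for $d=2$ and $\nu_0=7/4$ for $d\ge3$.*

*Proof.* See Appendix A. ∎

For a point measure $\mu=\rho^{-1}\sum_i\delta_{x_i}$, define
$$\mathcal Q_z(f)=-\frac1\kappa\int fK(f\mu)\,d\mu-(1+z)\int(1-\beta+\beta K\mu)f^2d\mu.$$
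Let $\Lambda$ be the supremum of those $z$ for which $\mathcal Q_z$ takes a positive value. Until Step 3 below, the points form a Poisson process of intensity $\rho$ on $\mathbb T_\ell$, and $h=\mu-dx$.

Let $\mathcal V$ be the space of real trigonometric polynomials on $\mathbb T_\ell$ with frequencies in $\mathcal A$. We complexify it when using the Fourier basis. Put
$$\mathcal N=\delta^2+\varepsilon,\qquad \mathcal N(u)=\langle u,\mathcal Nu\rangle,\qquad m=(1-\beta\hat k)\mathbf 1_{\{\delta^{7/8}\le|\xi|\le2q+2\}}.$$
Let $T(u)$ be the multiplier $m$ applied to $u^2$. The omitted low frequencies have sup norm at most $C\delta^{7d/8}\|u\|_2^2$, so (1) gives
$$\|T(u)\|_2\le C\delta^{-p/2}\mathcal N(u),\qquad \|T(u)\|_\infty\le C\delta^{-1}\mathcal N(u).\tag{3}$$
For a real function or signed measure $g$, let $V_g$ be the symmetric operator on $\mathcal V$ with quadratic form $\int T(u)\,dg$. Define
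$$\Phi_z(g)=\sup_{\mathcal N(u)=1}\langle u,(V_g-\varepsilon-z)u\rangle,\qquad e_\vartheta(g)=\lambda_{\max}\big(V_g-(1+\vartheta)\varepsilon\big).$$
In Lemmas 2–4, $C_0$ is any fixed constant, $|z|\le C_0\delta^2$, and $g$ is deterministic with $\|g\|_2\le C_0\delta^{p/2}$. All estimates are uniform in $z$ and $g$.

**Lemma 2.** *Outside a negligible event, $K\mu=1+o(1)$ uniformly, and $\Lambda>z$ implies $\Phi_z(h)\ge-o(1)$. Outside the same event, for fixed $c>0$ and large $n$, $\Phi_z(h)\ge c$ implies $\Lambda>z$.*

**Lemma 3.** *For $|\vartheta|\le1/2$, we have $|e_\vartheta(g)|\le C\delta^2$ and $|e_\vartheta(g)-e_0(g)|\le C|\vartheta|\delta^2$. For $s\le C_0\delta^{p/2}$,*
$$\sup_{\|g\|_2\le s}e_0(g)=\Gamma_\beta(s)+o(\delta^2).$$

**Lemma 4.** *For each $\eta>0$ there is $c>0$ such that, with probability tending to one,*
$$\Phi_z(h+g)\le-c\ \text{ if }z\ge F(e_0(g))+\eta\delta^2,\qquad \Phi_z(h+g)\ge c\ \text{ if }z\le F(e_0(g))-\eta\delta^2.$$

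**Lemma 5.** *The set $\{u\in\mathcal V:\mathcal N(u)=1\}$ has a partition into $e^{o(N)}$ classes such that $\|T(u)-T(u')\|_2=o(\delta^{-p/2})$, uniformly over $u,u'$ in the same class.*

*Proofs.* See Appendices C–F. ∎

**Proof of Theorem 1.** Fix $\eta>0$. Convexity of $\Gamma_\beta$ and Theorem 2 give
$$\Gamma_\beta((1\pm\eta')s_n)=y_1^2+O(\eta'\delta^2).\tag{4}$$
We fix $\eta'>0$ small enough in terms of $\eta$.

*Step 1: the upper tail on $\mathbb T_\ell$.* Let $z=E_n+\eta\delta^2$ and $s'=(1+\eta')s_n$. Refine the partition of Lemma 5 so that the bounded quantity $\langle u,(z+\varepsilon)u\rangle$ is within $1/N$ of a constant $b_i$ on each class $U_i$. There are still $e^{o(N)}$ classes. Pick $u_i\in U_i$, and put
$$\psi_i=T(u_i),\qquad Z_i=\sup_{u\in U_i}\int(T(u)-\psi_i)\,dh.$$

We use the following inequality [16]. If $Z$ is the supremum of the centered Poisson integrals of a countable family of functions $f$ with $|f|\le b$, and $w=\mathbb E\sup_f\sum_jf(x_j)^2$, then
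$$\mathbb P\{Z\ge\mathbb EZ+C(\sqrt{wt}+bt)\}\le e^{-t}.$$
Take $f=(T(u)-\psi_i)/\rho$, with $u$ in a countable dense subset of $U_i$. These functions have bounded frequencies, so $\sum_Q\sup_Qf^2\le C\|f\|_2^2$, where $Q$ runs over unit cubes. The largest number of points in a unit cube has mean $O(\rho)$. Hence $w=o(1/N)$, and (3) gives $b=O(1/(\rho\delta))=o(1/N)$.

Taking $t=3N$ shows that $Z_i\le\mathbb EZ_i+o(1)$ for all $i$, outside a negligible event. Integrating the tail also gives $\mathbb E|Z_i-\mathbb EZ_i|=2\mathbb E(Z_i-\mathbb EZ_i)_+=o(1)$.

To bound $\mathbb EZ_i$, let $g_i=s'\psi_i/\|\psi_i\|_2$, with $g_i=0$ if $\psi_i=0$. Then
$$\Phi_z(h+g_i)\ge\int\psi_i\,dh+s'\|\psi_i\|_2+Z_i-b_i-o(1).$$
By (4) and Lemmas 3 and 4, the left side is at most $-c$ with probability tending to one. The integral has variance $O(1/N)$. Therefore, uniformly in $i$,
$$s'\|\psi_i\|_2+\mathbb EZ_i-b_i\le-c+o(1).\tag{5}$$

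Bernstein's inequality gives $\int\psi_i\,dh\le\sqrt{2t/\rho}\,\|\psi_i\|_2+t\|\psi_i\|_\infty/\rho$ except with probability $e^{-t}$. Let $t$ be $(1+\eta')\log n$ plus the logarithm of the number of classes. By (3), outside an event of probability $n^{-1-\eta'}$, every $i$ satisfies $\int\psi_i\,dh\le s'\|\psi_i\|_2+o(1)$. Outside the exceptional events, (5) now yields
$$\Phi_z(h)\le\max_i\Big(\int\psi_i\,dh+Z_i-b_i\Big)+o(1)\le-c+o(1).$$
By Lemma 2,
$$\mathbb P\{\Lambda>E_n+\eta\delta^2\}=O(n^{-1-\eta'}).\tag{6}$$

*Step 2: the lower bound on $\mathbb T_\ell$.* Let $z=E_n-\eta\delta^2$. By passing to subsequences, we may treat two cases separately. If $y_1\le y_0$, Lemmas 2 and 4 with $g=0$ give $\mathbb P\{\Lambda>z\}\to1$.

If $y_1>y_0$, choose $g$ maximizing $e_0(g)$ subject to $\|g\|_2\le(1-\eta')s_n$. We may assume that its frequencies lie in the support of $m$, so that $\|g\|_\infty\le C\delta$. The Poisson law of intensity $\rho(1+g)$ has relative entropy
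$$H=\rho\int\big[(1+g)\log(1+g)-g\big]\le(1+o(1))(1-\eta')^2\log n$$
with respect to the original law.

Couple the two processes by adding and deleting points. The new value of $h$ is $h+g+h_+-h_-$, where $\rho h_\pm$ is a centered Poisson process of intensity $\rho g_\pm$. By (10) in Appendix E, the matrices $\mathcal N^{-1/2}V_{h_\pm}\mathcal N^{-1/2}$ have variance parameter $O(\|g\|_\infty)$ and summands of norm $O(\delta^2)$. Their dimension is $O(\delta^{-2d})$. The matrix Bernstein inequality [17], which passes to Poisson sums by binomial approximation, shows that their norms tend to zero in probability.

By (4) and Lemmas 3 and 4, the event $\{\Phi_z(h)\ge c/2\}$ thus has probability $1-o(1)$ under the new law. Under the original law, its probability is at least $\exp(-(H+\log2)/(1-o(1)))$. Lemma 2 then gives, for large $n$,
$$\mathbb P\{\Lambda>E_n-\eta\delta^2\}\ge n^{-1+\eta'}.\tag{7}$$

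*Step 3: return to the RGG.* For a cube $B$ of side $\ell/2$, define $\Lambda_B$ like $\Lambda$, using only functions supported in $B$. It depends only on the points within distance one of $B$.

On either torus, take a smooth partition $\sum_B\chi_B^2=1$ subordinate to boundedly overlapping cubes, with $|\nabla\chi_B|\le C/\ell$. The identity
$$1-\sum_B\chi_B(x)\chi_B(x')=\tfrac12\sum_B(\chi_B(x)-\chi_B(x'))^2$$
shows that, whenever $1/2\le K\mu\le2$,
$$\max_B\Lambda_B\le\Lambda\le\max_B\Lambda_B+C\ell^{-2}.\tag{8}$$
Here $\ell^{-2}=o(\delta^2)$. For the RGG, the condition on $K\mu$ holds with high probability by Chernoff's bound.

In a region of at most half the total volume, the law of the RGG nodes has bounded density with respect to the Poisson law. Indeed, for relative volume $v\le1/2$ and $j$ points, the density is $\mathbb P\{\mathrm{Po}(n-nv)=n-j\}/\mathbb P\{\mathrm{Po}(n)=n\}\le C$. There are at most $n$ cubes, so (6) and (8) give $\Lambda\le E_n+2\eta\delta^2$ for the RGG with high probability.

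On $\mathbb T_\ell$, (8) involves $O(1)$ cubes. Hence a given Poisson cube satisfies $\Lambda_B>E_n-2\eta\delta^2$ with probability at least $c$ if $y_1\le y_0$, and at least $cn^{-1+\eta'}$ otherwise. Half of the large torus contains $\asymp(\ell r_n)^{-d}\to\infty$ cubes with disjoint unit neighborhoods. If $y_1>y_0$, then $\rho=O(\log^6n)$ and this number is $n^{1-o(1)}$. By independence, at least two of these cubes satisfy the inequality with high probability. The density bound transfers this to the RGG.

Finally,
$$\lambda_{\max}(\hat{\mathcal L})-1=\max_f\frac{-f^{\mathsf T}Af-\frac\alpha n(\sum_if_i)^2}{f^{\mathsf T}(D+\alpha I)f}.$$
At the nodes, $K(f\mu)=(A+I)f/a_n$. Without the rank-one term, the maximum is therefore $\beta\kappa(1+\Lambda+O(1/a_n))$, and likewise on each cube. Dropping that term gives an upper bound. For the lower bound, combine the maximizers on the two cubes so that $\sum_if_i=0$. Since $1/a_n=o(\delta^2)$ and $\eta$ is arbitrary, the claim follows. For $\beta=0$, we have directly $\lambda_{\min}(A)=-a_n\kappa(1+\Lambda)-1$. ∎

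## III. Numerical Evaluation

We evaluate the constants for $d=3$. The numbers below come from the formulas, not from simulation. Here
$$q\approx5.7635,\qquad \kappa\approx0.08617,\qquad c_3=\frac{q^2}{\sqrt2\pi},$$
$$W_\beta=\frac1{2q^2}\int_0^{2q}(1-\beta\hat k(s))^2s\,ds\approx1-0.0971\beta+0.0336\beta^2.$$
For bounded $\alpha$ and $\log^3n\ll a_n\ll\sqrt n$, Corollary 1 gives
$$\lambda_{\max}(\hat{\mathcal L})-1-\kappa\sim C_1a_n^{-2/3},\qquad C_1\approx1.55.$$

Foschi [15] proved that constant functions attain $S_0$. Since $\mathcal E1(x)=\sin(q|x|)/(q|x|)$, this gives $S_0^2=\pi^2/q^3$. The transition for the adjacency matrix, and for $\hat{\mathcal L}$ when $\alpha/a_n\to\infty$, is therefore at
$$a_n=\frac{32\pi^3}{3q}\log^3n\approx57.4\log^3n.$$
Well below it, for $\log n\ll a_n\ll\log^3n$,
$$\lambda_{\min}(A)=-\kappa a_n-\Big(\frac{4\pi}3\kappa q+o_{\mathbb P}(1)\Big)\log n,\qquad \frac{4\pi}3\kappa q\approx2.08.$$
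For $\beta>0$ we have no closed form for $S_\beta$. Appendix B and the bound $0\le1-\beta\hat k\le1+\beta\kappa$ give $\sqrt{1-\beta/2}\le S_\beta/S_0\le1+\beta\kappa$.

## Appendix A: Proof of Lemma 1

We use two known estimates.

- The Stein–Tomas theorem [18] states that $\|\mathcal Eg\|_\nu\le C\|g\|_2$ for $\nu\ge2(d+1)/(d-1)$.
- The bilinear restriction theorem [19], [20], with the rescaling of [21], states that $\|\mathcal Eg_1\,\mathcal Eg_2\|_\nu\le C\tau^{-C}\|g_1\|_2\|g_2\|_2$ for $\nu>(d+2)/d$, when the supports are $\tau$-separated within a fixed compact subset of an open hemisphere. For $d=2$, it also holds at $\nu=2$, by Plancherel's theorem and the change of variables $(\omega_1,\omega_2)\mapsto\omega_1+\omega_2$.

Work first on $\mathbb R^d$. Suppose that $u_i$ has frequencies within $w_i$ of the sphere $|\xi|=q$. Integration over radii and Cauchy–Schwarz give $\|u_i\|_\nu\le Cw_i^{1/2}\|u_i\|_2$. Under the hypothesis of (2), we also have
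$$\|u_1u_2\|_{\nu_0}\le C\tau^{-C}(w_1w_2)^{1/2}\|u_1\|_2\|u_2\|_2.$$
If $w_1,w_2\le c\tau$, this follows by foliating the supports with translates of the sphere along the axis of the hemisphere. If, say, $w_1>c\tau$, use $\|u_1u_2\|_{\nu_0}\le\|u_1\|_2\|u_2\|_\nu$, with $\nu=14$ for $d\ge3$ and $\nu=\infty$ for $d=2$.

For $w_i\ge1/\ell$, these estimates pass to $\mathbb T_\ell$. Multiply the periodic functions by $\chi(x/\ell)$, where $\chi$ is Schwartz, $\hat\chi$ has compact support, and $|\chi|\ge1$ on the unit cube.

Now split $u$ into dyadic shells $u^{(j)}$ of widths $w_j=2^jt$. Cauchy–Schwarz gives $\sum_jw_j^{1/2}\|u^{(j)}\|_2\le C\|u\|_{(t)}$. This proves (2) and the first part of (1). The second part is contained in the first when $d\ge3$. When $d=2$, use $\|u\|_4^2\le\|u\|_6^{3/2}\|u\|_2^{1/2}$. ∎

## Appendix B: Proof of Theorem 2

Let $d=2$. Taking $t=Cs^{4/5}$ in (1) gives $\Gamma_\beta(s)\le t^2$. Conversely, let $u$ be a unit vector with $\hat u$ proportional to the indicator of $\pm\{|\xi_1-q|\le t,\ |\xi_2|\le\sqrt t\}$. Then $\langle u,\varepsilon u\rangle\le Ct^2$. Also, $\widehat{u^2}\ge c$ on a set of area $ct^{3/2}$ near $(2q,0)$, where $1-\beta\hat k\ge1-\kappa$. Hence $\Gamma_\beta(s)\ge cst^{3/4}-Ct^2$, and we take $t$ to be a small multiple of $s^{4/5}$.

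Let $d\ge3$, and consider the measure
$$d\sigma_t=\frac{t\,\mathbf 1_{\mathcal A}(\xi)\,d\xi}{c_d(2\pi)^d(t^2+\varepsilon(\xi))}=\pi_t(dR)\,\sigma(d\omega),\qquad \xi=R\omega.$$
Since $\int_{\mathbb R}(t^2+x^2/2)^{-1}dx=\sqrt2\pi/t$, the measure $\pi_t$ converges to the unit mass at $q$ as $t\to0$. If $u=\int G(\xi)e^{i\xi\cdot x}d\sigma_t$, then $\|G\|_{L^2(\sigma_t)}^2=c_d\|u\|_{(t)}^2$.

Let $S(t)$ be the supremum of $\|(I-\beta K)u^2\|_2$ over real $u$ with $\|G\|=1$. Then $\Gamma_\beta(s)\le t^2$ exactly when $c_d\,s\,S(t)\le t$. It thus suffices to prove $S(t)\to S_\beta$. Both quantities are uniformly Lipschitz in $\beta$, and $S_\beta>0$, so we may fix $\beta$.

For $g\in L^2(\sigma)$, its *lift* $G(R\omega)=g(\omega)$ gives $u=\int\mathcal Eg(Rx/q)\,\pi_t(dR)$. This tends to $\mathcal Eg$ in $L^4$ and locally uniformly, so $\liminf S(t)\ge S_\beta$. For general $G$, the Minkowski and Cauchy–Schwarz inequalities in $R$ give $\|u\|_4^2\le(S_0+o(1))\|G\|^2$.

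Take a sequence $u_t$, with $\|G_t\|=1$, that approaches $S_*=\limsup S(t)$. Along a subsequence, one of two cases holds.

*Case 1: $\|u_t\|_\infty\ge c$.* Translate so that $|u_t(0)|\ge c/2$. Along a further subsequence, $\int G_t(R\,\cdot)\,\pi_t(dR)$ converges weakly to some $g$. Then $u_t\to\mathcal Eg$ locally uniformly, so $0<\|g\|\le1$.

Write $u_t=u_t'+u_t''$, where $u_t'$ comes from the lift of $g$. The density of $u_t''$ has squared norm $1-\|g\|^2+o(1)$. Moreover, $u_t''$ is bounded in $L^4$ and tends to zero locally uniformly. Hence $u_t'u_t''\to0$ strongly in $L^2$, and $(u_t'')^2\to0$ weakly in $L^2$. It follows that
$$S_*^2\le S_\beta^2\|g\|^4+S_*^2(1-\|g\|^2)^2,$$
which implies $S_*\le S_\beta$.

*Case 2: $\|u_t\|_\infty\to0$.* For $d\ge4$, (1) bounds $u_t$ in some $L^\nu$ with $\nu<4$. Then $\|u_t\|_4\to0$, contradicting $S_*>0$. So $d=3$.

Split $u_t$ by a smooth angular partition of unity of small fixed mesh $\tau$. Each piece tends to zero uniformly. Consider two pieces whose directions are at least $3\tau$ from being parallel or antipodal. By (2) and interpolation, their product tends to zero in $L^2$. The part of $u_t$ with $\big||\xi|-q\big|>\tau$ tends to zero in $L^2$, hence in $L^4$. Since $\tau$ is arbitrary, the measure $|\widehat{u_t^2}|^2d\xi$ concentrates on $|\xi|\in\{0,2q\}$.

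Since $\|(\Delta+q^2)u_t\|_4\le C\sqrt t$, integration by parts gives the following form of Foschi's identity:
$$\int|\nabla u_t^2|^2=-\frac43\int u_t^3\Delta u_t=\frac43q^2\int u_t^4+o(1).$$
Thus one third of the limiting mass lies at $|\xi|=2q$, and
$$S_*^2\le\big[\tfrac23(1-\beta)^2+\tfrac13(1+\beta\kappa)^2\big]S_0^2\le(1-\beta/2)S_0^2.$$
The last step uses convexity in $\beta$ and $\kappa<0.1$.

On the other hand, $g=1$ attains $S_0$ [15], and the Fourier transform of $(\mathcal E1)^2$ is proportional to $|\xi|^{-1}\mathbf 1_{\{|\xi|<2q\}}$. Hence
$$\frac{S_\beta^2}{S_0^2}\ge\frac1{2q}\int_0^{2q}(1-\beta\hat k)^2\ge1-\frac\beta q\int_0^{2q}\hat k.$$
By the second mean value theorem,
$$\int_0^{2q}\hat k=\frac32\int_0^1(1-x^2)\frac{\sin2qx}x\,dx\le\frac32\int_0^\pi\frac{\sin x}x\,dx<2.8<\frac q2.$$
So $S_\beta^2\ge(1-\beta/2)S_0^2\ge S_*^2$. ∎

## Appendix C: Proof of Lemma 2

Partition $\mathbb T_\ell$ into equal cubic cells of side comparable to $\delta^{1/(d+2)}$. Since $\rho\delta\gg N$, Chernoff's bound shows that, outside a negligible event, each cell has mass $1+O(\delta^{1/(d+2)})$ times its volume. In particular, $K\mu=1+o(1)$.

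*Local fluctuations.* For a unit cube $Q$, let $\|f\|_Q$ be the $C^{d+1}$ norm on the concentric cube of side five. We claim that there are variables $Y_Q$, depending only on the points in the concentric cube $Q^*$ of side three, such that for all smooth $f,f'$,
$$\Big|\int_Qf\,dh\Big|^2+\sup_Q|K(fh)|^2\le Y_Q\|f\|_Q^2,\qquad \Big|\int_Qf'K(fh)\,dh\Big|\le Y_Q\|f\|_Q\|f'\|_Q,$$
and $\mathbb P\{Y_Q>t/\rho\}\le Ce^{-ct}$ for $t\le\rho$.

Condition on the number $M$ of points in $Q^*$, and write $h=h'+\bar h\,dx$ there, where $h'$ has total mass zero. The variable $\bar h^2$ has the required tail, and we may assume $M\le2\rho|Q^*|$.

For fixed bounded $f,f'$, the linear expressions in $h'$ have sub-Gaussian norm $O(\rho^{-1/2})$. This follows from Hoeffding's inequality and, for the supremum, from the Vapnik–Chervonenkis bound for balls together with bounded differences. The quadratic expression is a diagonal term $O(1/\rho)$ plus $\rho^{-2}\sum_{i\ne j}G(x_i,x_j)$, where $G$ is bounded, symmetric and centered in each variable. For such kernels,
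$$\mathbb P\Big\{\Big|\sum_{i\ne j}G(x_i,x_j)\Big|>tM\|G\|_\infty\Big\}\le Ce^{-ct}$$
by [22].

A general $f$ agrees on $Q^*$ with a Fourier series whose coefficients are $O(\|f\|_Q(1+|j|)^{-d-1})$. Summing the bounds for individual modes, by the triangle inequality in the sub-Gaussian and sub-exponential norms, proves the claim.

Outside a negligible event, $\max_QY_Q\le C\delta^2$. Also, the probability that $Y_Q>\delta^{17/8}$ on some $j$ cubes with disjoint $Q^*$ is at most $(C\ell^de^{-c\delta^{1/8}N})^j$. Since $\delta^{1/8}N\gg\log\ell$, only $O(\delta^{-1/8})$ cubes exceed this level, again outside a negligible event.

For $u\in\mathcal V$, Sobolev's and Bernstein's inequalities and (1) give $\sum_Q\|u\|_Q^2\le C\|u\|_2^2$ and $\|u\|_Q^2\le C\mathcal N(u)/\delta$. Therefore
$$\sum_QY_Q\|u\|_Q^2\le C(\delta^{1/8}+\delta^{7/8})\mathcal N(u).\tag{9}$$

*Expansion on $\mathcal V$.* Since $-K/\kappa=1-\varepsilon$,
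$$\begin{aligned}\mathcal Q_z(u)={}&-\langle u,(z+\varepsilon)u\rangle+\int(I-\beta K)u^2\,dh-2\int u\,(\varepsilon u)\,dh\\&-\frac1\kappa\int uK(uh)\,dh-\beta\int u^2Kh\,dh-z\Big(\int u^2dh+\beta\int u^2Kh\,d\mu\Big).\end{aligned}$$
The third term is $o(1)\mathcal N(u)$ by Cauchy–Schwarz, (9) and $\|\varepsilon u\|_2^2\le C\mathcal N(u)$. So are the fourth and fifth, by (9). The last is $O(\delta^3)\|u\|_2^2$.

The projection of $h$ onto $|\xi|<\delta^{7/8}$ has sup norm $O(\delta^{p/2+7d/16})=o(\delta^2)$ outside a negligible event, by Bernstein's inequality on a net of $O(\ell^d)$ points. Hence
$$\mathcal Q_z(u)=\langle u,(V_h-\varepsilon-z)u\rangle+o(1)\mathcal N(u).$$
This proves the last assertion of the lemma.

*The complement of $\mathcal V$.* Write a function on the points as $f=u+v$, where $u\in\mathcal V$ and $v\perp\mathcal V$ in $L^2(\mu)$. The Fourier coefficients of $v\mu$ vanish on $\mathcal A$. In $\mathcal Q_z(v)$, we may therefore replace $-k/\kappa$ by a kernel $k_1$ that differs from it by a Schwartz function and satisfies $\hat k_1\le1-2c$.

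Next replace $v\mu$ by its cell averages, whose squared $L^2$ norm is at most $(1+o(1))\|v\|_{L^2(\mu)}^2$. The oscillation of $k_1$ at the scale of a cell has integral $o(1)$, so Young's inequality bounds the error by $o(1)\|v\|_{L^2(\mu)}^2$. Thus $\mathcal Q_z(v)\le-c\|v\|_{L^2(\mu)}^2$.

Since $u$ and $Ku$ belong to $\mathcal V$, the cross term in $\mathcal Q_z(u+v)$ equals
$$-2\int v\,\big[\kappa^{-1}K(uh)+(1+z)\beta\,uKh\big]d\mu.$$
By (9), this is $o(1)\|v\|_{L^2(\mu)}\mathcal N(u)^{1/2}$. Hence $\mathcal Q_z(f)\le\mathcal Q_z(u)+o(1)\mathcal N(u)$, which gives the remaining assertion. ∎

## Appendix D: Proof of Lemma 3

Apply (1) with $t$ a large multiple of $\delta$. This gives $\pm V_g\le\varepsilon/2+C\delta^2$. Since $\min\varepsilon=O(\ell^{-2})$ on the frequency lattice, $|e_\vartheta(g)|\le C\delta^2$. Convexity in $\vartheta$ gives the second bound.

Let $w$ be a radial Schwartz kernel with $\hat w=1-\beta\hat k$ on $|\xi|\le2q+2$, and put $V=w*g$. The compression of multiplication by $V$ to $\mathcal V$ differs from $V_g$ by $O(s\delta^{7d/16})=o(\delta^2)$. By duality, it suffices to compare, between $\mathbb T_\ell$ and $\mathbb R^d$, the supremum of $\langle u,(V-\varepsilon)u\rangle$ over $\|g\|_2\le s$ and unit vectors $u$ with frequencies in $\mathcal A$.

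On either space, removing the frequency constraint changes this supremum by $o(\delta^2)$. Indeed, $\|V\|_2+\|V\|_\infty\le Cs$. If $v$ has frequencies outside $\mathcal A$, then replacing $u$ by $u+v$ increases the form by at most
$$2\|Vu\|_2\|v\|_2-c\|v\|_2^2\le Cs^2\|u\|_\infty^2\le C\delta\,\mathcal N(u).$$
This is absorbed by the bound on $e_\vartheta-e_0$, whose proof also applies to $V$ on both spaces.

The operator $\varepsilon=I+K/\kappa$ has range one. As in (8), we may now restrict to functions supported in a fixed cube of side $\ell/2$, at a cost $O(\ell^{-2})$. Identify $\mathbb T_\ell$ with the concentric cube of side $\ell$. Restricting $g$ to this cube, or periodizing $w$, changes $V$ on the smaller cube by $O(s\ell^{-2})$. The two suprema therefore agree up to $o(\delta^2)$. ∎

## Appendix E: Proof of Lemma 4

We use the following combination of the Gaussian bounds of [23], [24], the universality theorem of [25], and Lehner's formula [26]. Let $X$ be a sum of independent centered Hermitian matrices of dimension $L$, each of norm at most $R$. Put
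$$\varsigma^2=\|\mathbb EX^2\|,\qquad v^2=\sup_{\|M\|_{\rm HS}\le1}\mathbb E|\operatorname{tr}MX|^2.$$
For any deterministic Hermitian $A_0$, with probability at least $1-C/L$,
$$\Big|\lambda_{\max}(A_0+X)-\inf_{Z>0}\lambda_{\max}(Z^{-1}+A_0+\mathbb EXZX)\Big|\le C\big(\sqrt{v\varsigma}+R^{1/3}\varsigma^{2/3}+R\big)\log L.$$

*The parameters.* Put $X_g=\mathcal N^{-1/2}V_g\mathcal N^{-1/2}$ and $\mathcal S(Z)=\mathbb EV_hZV_h$. If $Z$ is diagonal in the Fourier basis, then so is $\mathcal S(Z)$, with entries
$$\mathcal S(Z)(\xi)=\frac1{\rho\ell^d}\sum_{\xi'}m(\xi-\xi')^2Z(\xi').$$
Since $\ell\delta\to\infty$, lattice sums involving $1/\mathcal N$ may be compared with integrals. In particular, $\ell^{-d}\sum_\xi1/\mathcal N(\xi)\le C/\delta$. Together with (1) and (3), this gives
$$\|\mathbb EX_h^2\|\le\frac C{\rho\delta^3}\le C,\qquad \frac{\|X_{\delta_x}\|}\rho\le\frac C{\rho\delta},\qquad \mathbb E|\langle f',X_hf\rangle|^2\le\frac CN\tag{10}$$
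for unit vectors $f,f'$.

Next, for $|\zeta|\ge\delta^{7/8}$,
$$\ell^{-d}\sum_\xi\frac1{\mathcal N(\xi)\mathcal N(\xi+\zeta)}\le C\delta^{-3+1/32}\le C\rho^{95/96},$$
where both frequencies range over $\mathcal A$. Indeed, terms with one frequency farther than $\delta^{15/16}$ from the sphere contribute $O(\delta^{-1-15/8})$. In the other terms, $\xi$ lies in a slab orthogonal to $\zeta$ of width $O(\delta^{1/16})$. Such a slab contains a fraction $O(\delta^{1/32})$ of each centered sphere in $\mathcal A$. By Plancherel's theorem,
$$\|X_g\|_{\rm HS}^2\le C\rho^{95/96}\|g\|_2^2.\tag{11}$$
By duality, $X_h$ has $v^2\le C\rho^{-1/96}$.

Since $m(0)=0$, conditionally on the number $M$ of points, $X_h$ is a sum of $M$ independent centered matrices. Multiplying it by $(\rho\ell^d/M)^{1/2}=1+o_{\mathbb P}(1)$ restores its unconditional covariance. The cited bound first gives $\|X_h\|=O_{\mathbb P}(1)$, so this factor is harmless. It then gives $\Phi_z(h+g)=\Phi^*+o_{\mathbb P}(1)$, where
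$$\Phi^*=\inf\{b:\ Z^{-1}+V_g-\varepsilon-z+\mathcal S(Z)\le b\,\mathcal N\text{ for some }Z>0\}.$$

*The action of $\mathcal S$.* Suppose that $t\asymp\delta$, $|\vartheta|\le1/2$, and $P=t^2+(1+\vartheta)\varepsilon-V_g\ge c\,\mathcal N$. We claim that, uniformly and in the sense of quadratic forms,
$$\mathcal S(P^{-1})=(1+\vartheta)^{-1/2}\,2y_0^3/t+o(1)\,\mathcal N.\tag{12}$$

Let $P_0=P+V_g$. All diagonal entries of $\mathcal S(P_0^{-1})$ are $O(\delta^2)$. Within distance $\sqrt\delta$ of the sphere, they equal $(1+\vartheta)^{-1/2}c_dW_\beta/(\rho t)+o(\delta^2)$, by the convergence of $\sigma_t$ in Appendix B. Elsewhere $\mathcal N\gg\delta^2$. So (12) holds for $P_0$.

Put $M'=\mathcal N^{1/2}(P^{-1}-P_0^{-1})\mathcal N^{1/2}$. The resolvent identity and (11) give $\|M'\|_{\rm HS}=o(\sqrt N)$. For a unit vector $f$, (10) shows that $\Xi=\mathbb E(X_hf)(X_hf)^*$ has trace $O(1)$ and norm $O(1/N)$. Therefore
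$$|\mathbb E\langle f,X_hM'X_hf\rangle|\le\|M'\|_{\rm HS}\|\Xi\|_{\rm HS}=o(1),$$
which proves (12). Below, $c>0$ is small in terms of $\eta$.

*Upper bound.* Let $z\ge F(e_0(g))+\eta\delta^2$, and let $t_0$ be the minimizer defining $F(e_0(g))$. Take $t^2=t_0^2+\eta\delta^2/2$ and $\vartheta=-c$. Lemma 3 gives $P\ge c\,\mathcal N$. With $Z=P^{-1}$, (12) yields
$$Z^{-1}+V_g-\varepsilon-z+\mathcal S(Z)\le-(\eta/2-Cc)\delta^2-c\,\varepsilon+o(1)\mathcal N.$$
Hence $\Phi^*\le-c/2$.

*Lower bound.* Let $z\le F(e_0(g))-\eta\delta^2$, and suppose that $\Phi^*<c$. Then some $Z>0$ satisfies
$$Z^{-1}\le z+\varepsilon-V_g-\mathcal S(Z)+c\,\mathcal N.$$
Call a number $\Sigma\ge0$ *admissible* if $\mathcal S(Z)\ge\Sigma-c\,\mathcal N$. Zero is admissible.

Given an admissible $\Sigma$, put $b=z-\Sigma+3c\delta^2$ and $P=b+(1+3c)\varepsilon-V_g$. Then $P\ge Z^{-1}+c\,\mathcal N$. The Fourier diagonal of $V_g$ vanishes, so testing on a plane wave nearest to the sphere gives $b\ge c\delta^2/2$. Lemma 3 also gives $b\ge e_0(g)-Cc\delta^2$.

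Since $Z\ge P^{-1}$ and $\mathcal S$ preserves order, (12) shows that $\Sigma'=(1+3c)^{-1/2}2y_0^3/\sqrt b$ is admissible. By the definition and Lipschitz property of $F$,
$$b+\Sigma'\ge F(e_0(g))-Cc\delta^2.$$
Thus $\Sigma'\ge\Sigma+\eta\delta^2/2$. Iterating produces arbitrarily large admissible numbers, contradicting $b>0$. Hence $\Phi^*\ge c$. ∎

## Appendix F: Proof of Lemma 5

By (1) and the identity $u^2-u'^2=(u-u')(u+u')$, it suffices to partition the ball $\|u\|_{(\delta)}\le1$ into $e^{o(N)}$ classes within which $\|u-u'\|_4^4=o(\delta^{2-p})$.

Let $\tau=(\log\ell)^{-2}$ and $\eta=(\log\ell)^{-1/5}$. Divide $\mathcal A$ into $O(\tau^{1-d})$ sectors of angular diameter $O(\tau)$, using the Voronoi cells of a maximal $\tau$-separated set of directions. Write $u=\sum_ju_j$ accordingly.

The dual Sudakov inequality [27] states that the unit ball of a finite-dimensional Hilbert space is covered by $\exp(C(\mathbb E\|G\|/\lambda)^2)$ balls of radius $\lambda$ in any norm $\|\cdot\|$, where $G$ is a standard Gaussian vector. For one sector with the norm $\|\cdot\|_{(\delta)}$, the field $G$ has pointwise variance $O(\tau^{d-1})$. A net of $O(\ell^d)$ points gives $\mathbb E\|G\|_\infty^2\le C\tau^{d-1}\log\ell$. The logarithm of the covering number in $L^\infty$ is therefore at most $C\tau^{d-1}\lambda^{-2}\log\ell$.

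Call a sector *heavy* if $\|u_j\|_{(\delta)}^2>\eta$, and *light* otherwise. At most $1/\eta$ sectors are heavy. Classify $u$ by its set of heavy sectors and by a covering ball for each $u_j$. Use $\lambda^2=\eta^3\delta^{3-p}$ for heavy sectors and $\lambda=\tau^{C_1}$ for light sectors, with $C_1$ a large constant. Since $\delta^{p-3}\le N$, the logarithm of the number of classes is at most
$$C\eta^{-4}\tau N\log\ell+(\log\ell)^{O(1)}=o(N).$$

Let $w=u-u'$, with $u,u'$ in the same class. Its heavy part satisfies
$$\|w_{\rm heavy}\|_4^4\le\|w_{\rm heavy}\|_\infty^2\|w\|_2^2\le C\eta\,\delta^{2-p}.$$
Group the light sectors into $O(1)$ families, each contained in a small fixed cap. By the triangle inequality, it suffices to treat one family. Expand its square as $\sum w_jw_{j'}$.

For pairs at angular distance less than $\tau$, the products have boundedly overlapping frequency supports. By (1), their sum has squared $L^2$ norm at most $C\sum_j\|w_j\|_4^4\le C\eta\,\delta^{2-p}$.

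For the remaining pairs, use (2). If $d=2$, their sum has $L^2$ norm at most $C\tau^{-C}=o(\delta^{-1/4})$. If $d\ge3$, then
$$\|w_jw_{j'}\|_2\le\|w_jw_{j'}\|_\infty^{1/8}\|w_jw_{j'}\|_{7/4}^{7/8}\le C\tau^{C_1/4-C},$$
and the sum over pairs is $o(1)$ for large $C_1$. In both cases, $\|w\|_4^4=o(\delta^{2-p})$. ∎
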